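# Adaptive Noise in Differentially Private $k$-PCA Requires Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ Gaussian samples in $\mathbb R^d$ that lie in an unknown $k$-dimensional subspace up to noise of size $\sigma$, a private PCA algorithm has *adaptive noise* if its error, including the part caused by privacy, is proportional to $\sigma$. Düngler and Sanyal achieve this with iterative algorithms. We determine how much iteration is necessary for algorithms that access the data through sums with Gaussian noise. The summands may be arbitrary bounded functions, and samples may be reused in every round.

With privacy budget $\mu$ and $r$ rounds, the minimax error has a floor that persists at $\sigma=0$. For fixed $d$ and $r$, the floor has order $(n\mu)^{-r}$ when $k\ge3$, and $(n\mu)^{-2r}$ up to logarithms when $k=2$. When $k=1$, a single round makes it exponentially small. In particular, for $k\ge3$ and $\sigma=n^{-\gamma}$, exactly $\lceil\gamma+\frac12\rceil$ rounds are necessary and sufficient for the optimal rate. With unlimited rounds, we show that for $\sigma^2\lesssim k/d$ and $k\sqrt d\lesssim n\mu\le e^d$ the minimax error has order
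$$\sigma\Big(\sqrt{\tfrac dn}+\tfrac{d\sqrt k}{n\mu}\Big)+\exp\Big(-\Theta\Big(\tfrac{n^2\mu^2}{dk^2}\Big)\Big).$$

## 1 Introduction

The simplest private method for principal component analysis (PCA) clips the samples, sums their outer products and adds Gaussian noise once (Dwork et al., 2014). Its noise is set by the size of the samples, so it gains nothing when they lie very close to a subspace.

**Example 1 (Spiked covariance).** Let $x_i=Ug_i+\sigma z_i$, where $U\in\mathbb R^{d\times k}$ is well conditioned and $g_i,z_i$ are independent standard Gaussian vectors. Without privacy, the span of $U$ can be estimated to error $\sigma\sqrt{d/n}$. The one-shot method adds an error of order $k\sqrt d/(n\mu)$, however small $\sigma$ is. Here $\mu\approx\varepsilon/\sqrt{\log(1/\delta)}$ is the privacy budget.

Liu et al. (2022) made the privacy error scale with the randomness of the data for $k=1$, and Düngler and Sanyal (2025) did so for general $k$. For Example 1, the optimal rate for $\sigma\le1$ is, up to logarithms,
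$$\zeta_{\rm ad}:=\sigma\Big(\sqrt{\frac dn}+\frac{d\sqrt k}{n\mu}\Big).$$
Cai et al. (2024) identified this rate, and Düngler and Sanyal (2026) attain it with privacy on all inputs. The algorithms of Liu et al. and of Düngler and Sanyal are iterative: each noisy average determines what is averaged next.

This raises the question of whether iteration is needed, or whether a better one-shot statistic would do. The question matters when data can be reached only through noisy sums, as in federated learning with secure aggregation. There, every iteration is another round of communication with the users. Lower bounds for general private algorithms cannot answer it, since a trusted curator can recover the subspace exactly at $\sigma=0$ (Singhal and Steinke, 2021).

**Our Contributions.** *We show that (1) for $k\ge3$, each round of noisy sums lowers the error floor by a factor of order $n\mu$ and no more; (2) the factor is $(n\mu)^2$ for $k=2$, up to a logarithm, while for $k=1$ one round reaches the optimal floor; and (3) with unlimited rounds the floor is $\exp(-\Theta(n^2\mu^2/(dk^2)))$.*

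Statements (1) and (2) are for fixed dimension and a fixed number of rounds. They give a strict, infinite hierarchy of rounds for a standard estimation problem. Statement (3), and the one-round case of (1), also have the correct dependence on $d$ and $k$.

All our lower bounds allow sample reuse, which Düngler and Sanyal (2025) suggested as a route to better algorithms. Reuse is the main difficulty in the proofs, because the samples are no longer independent once a sum has been released. We handle it with two tools that apply to any statistical model.

Section 2 defines the setting and Section 3 states the results. Section 4 presents the tools, and Section 5 discusses earlier work and open problems. Full proofs are in the appendix.

## 2 Problem formulation

We write $\|\cdot\|$ for the Euclidean norm of vectors and tensors, and for the operator norm of matrices. The projector onto a subspace $S$ is $\Pi_S$, and $\sin(S,S')=\|(I-\Pi_S)\Pi_{S'}\|$ is the sine of the largest principal angle. The letters $c,C$ denote positive absolute constants that may change between occurrences.

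**Definition 1 (Model and utility).** The class $\mathcal P_\sigma$ consists of the laws $\mathcal N(0,\Sigma)$ with $\Sigma=UU^\top+\sigma^2I_d$ and $I_k\preceq U^\top U\preceq2I_k$. The noise level $\sigma$ is known. Following Düngler and Sanyal (2025), the error $\zeta$ of a $k$-dimensional subspace $S$ is given by the fraction of the optimal captured variance that it loses:
$$\zeta^2=\frac{\|(I-\Pi_S)U\|_F^2}{\|U\|_F^2+k\sigma^2}.$$
In particular, $\zeta\le\sin(S,\operatorname{span}U)$.

**Definition 2 (Noisy-sum algorithm).** An $r$-round noisy-sum algorithm with budget $\mu$ first draws a public seed $Y_0$, independent of the data. In round $t$ it uses $Y_0,\dots,Y_{t-1}$ to choose measurable maps $\phi_{t,i}$ into a Euclidean space of any finite dimension, and it observes
$$Y_t=\sum_{i=1}^n\phi_{t,i}(x_i)+Z_t,\qquad Z_t\sim\mathcal N(0,I).$$
For every transcript, every $i$ and every $x$, it must satisfy $\sum_t\|\phi_{t,i}(x)\|^2\le\mu^2$. Its output is any function of the transcript $T=(Y_0,\dots,Y_r)$.

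Such an algorithm satisfies $2\mu^2$-zero-concentrated differential privacy (zCDP) under replacement of one sample (Bun and Steinke, 2016; Feldman and Zrnic, 2021). It is therefore $(\varepsilon,\delta)$-differentially private on all inputs, with $\varepsilon=2\mu^2+\mu\sqrt{8\log(1/\delta)}$.

**Example 2.** The class contains Gaussian perturbation of the covariance matrix, the noisy power method with clipped contributions (Hardt and Price, 2014), noisy gradient descent with public batches, and histograms with Gaussian noise. It does not contain stability-based histograms, subsample-and-aggregate, or amplification by secret subsampling. The updates of $k$-DP-PCA (Düngler and Sanyal, 2025) are noisy sums once their clipping centre and radius are fixed. The stability-based histograms that find the centre and radius are not.

Let $\zeta_r^*$ be the infimum of all $\alpha$ for which some $r$-round algorithm has $\zeta\le\alpha$ with probability at least $0.9$ on every law in $\mathcal P_\sigma$. Put $\zeta^*_\infty=\inf_r\zeta_r^*$. All statements about PCA are made under the following assumption.

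**Assumption A.** For a sufficiently small constant $c_0$ and a sufficiently large constant $C_0$:

- **A.1** $d\ge2k$ and $0<\mu\le1$.
- **A.2** $0\le\sigma\le c_0\sqrt{k/d}$.
- **A.3** $n\mu\ge C_0k\sqrt d$.

Condition A.2 says that a sample carries less noise energy than signal energy, which is the regime of Example 1 where adaptive noise matters most. If A.3 fails, the error is bounded below by a constant, by Theorem 4 and monotonicity in $n$.

## 3 Main Results

### 3.1 Our Algorithm

Algorithm 1 repeatedly stretches the directions orthogonal to its current estimate and applies the one-shot method to the stretched data. Small errors become visible after stretching, while the samples keep their size. The idea comes from recursive private preconditioning (Kamath et al., 2019; Biswas et al., 2020).

**Algorithm 1 (Zoom-PCA).** Let $K$ be a large constant, and set
$$\kappa=\frac{Kk\sqrt{r(d+\log r)}}{n\mu},\qquad a_t=\max\big\{\kappa^t,\;K\sigma\sqrt{d/k}\big\}.$$
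Take two disjoint batches of $m=\lfloor n/2\rfloor$ samples, and let $S_0$ be any $k$-dimensional subspace. Rounds $t<r$ use the first batch with $\mu_t=\mu/\sqrt r$. Round $r$ uses the second batch with $\mu_r=\mu$. For $t=1,\dots,r$:

1. Set $D=\Pi_{S_{t-1}}+a_{t-1}^{-1}(I-\Pi_{S_{t-1}})$ and $y_i=Dx_i$.
2. If $t=r$, add $\sigma(a_{t-1}^{-2}-1)^{1/2}\,\Pi_{S_{t-1}}z_i'$ to $y_i$, where the $z_i'$ are public standard Gaussian vectors.
3. Set $w_i=\min\{1,k/\|y_i\|^2\}$. Release $M=\frac1m\sum_iw_iy_iy_i^\top+\frac{k}{m\mu_t}N$, where $N$ is the symmetric part of a standard Gaussian matrix.
4. Let $S_t$ be the image under $D^{-1}$ of the top-$k$ eigenspace of $M$.

Return $S_r$.

Step 3 is a noisy sum with features $\mu_tw_iy_iy_i^\top/k$, whose Frobenius norm is at most $\mu_t$. So the algorithm has budget $\mu$.

### 3.2 Upper Bound

**Theorem 1.** *For all $k,r\ge1$,*
$$\zeta_r^*\le C\zeta_{\rm ad}+\Big(\frac{Ck\sqrt{r(d+\log r)}}{n\mu}\Big)^r.$$
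*Algorithm 1 attains this bound whenever it is less than one.*

In ranks one and two, features that are far from quadratic do better.

**Theorem 2 (Ranks one and two).** *Let $\sigma=0$. If $k=1$, then $\zeta_1^*\le\exp(-cn^2\mu^2/d)$. If $k=2$, then*
$$\zeta_r^*\le\Big(\frac{Cdr\log(n\mu)}{n^2\mu^2}\Big)^r.$$

### 3.3 Lower Bounds

**Theorem 3 (Main Theorem).** *Let $\Lambda=Cr^2e^{39r\mu^2}\,n\mu$. Then*
$$\zeta_r^*\ge c\,k\sqrt d\;\Lambda^{-r}\quad\text{if }k\ge3,\qquad\qquad\zeta_r^*\ge c\,\Lambda^{-2r}\quad\text{if }k=2.$$

**Theorem 4 (Any number of rounds).** *For all $k\ge1$,*
$$\zeta_\infty^*\ge c\,\zeta_{\rm ad}+c\exp\Big(-\frac{8n^2\mu^2}{dk^2}\Big).$$

Combining these with Theorem 1 gives three corollaries.

**Corollary 1 (One round).** *For $k\ge3$, up to absolute constants,*
$$\zeta_1^*\asymp\sigma\sqrt{\frac dn}+\frac{k\sqrt d}{n\mu}.$$

Thus no choice of features improves the order of the one-shot error in Example 1.

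**Corollary 2 (Round complexity of adaptive noise).** *For $k\ge3$, up to factors depending only on $d$ and $r$,*
$$\zeta_r^*\asymp\zeta_{\rm ad}+(n\mu)^{-r}.$$
*Fix $d,k,\mu$ and $\gamma>0$, let $\sigma=n^{-\gamma}$ and let $n\to\infty$. The least $r$ with $\zeta_r^*=O(\zeta_{\rm ad})$ is $\lceil\gamma+\frac12\rceil$.*

The bounds remain informative when $d$ and $r$ grow. If $k\ge2$, $n\mu\ge(rk\sqrt d)^2$ and $r\mu^2\le\log(n\mu)$, the floor is $(n\mu)^{-\Theta(r)}$, with absolute constants in the exponent.

**Corollary 3 (Unlimited rounds).** *If $n\mu\le e^d$, then*
$$c\,\zeta_{\rm ad}+e^{-Cn^2\mu^2/(dk^2)}\le\zeta^*_\infty\le C\zeta_{\rm ad}+e^{-cn^2\mu^2/(dk^2)}.$$

For the upper bound, take $r=\lfloor cn^2\mu^2/(dk^2)\rfloor$ in Theorem 1.

*Remark.* The floor in Corollary 3 is caused by the use of sums. At $\sigma=0$, a general zCDP algorithm with the same budget attains $\exp(-cn^2\mu^2/(dk))$, which is better by a factor $k$ in the exponent. See Appendix D.3.

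## 4 Technical Results

Our lower bounds use subspaces spanned by $U_A=\binom{I_k}{A}$, where $A\in\mathbb R^{p\times k}$ and $p=d-k$. Let $P_A$ be the law of $(g,Ag)+\sigma z$.

**Why one round has limited resolution.** For any feature $\psi$, the map $A\mapsto\mathbb E_g\psi(g,Ag)$ is an average of ridge functions. Such averages gain $(k-1)/2$ derivatives, as is classical for the Radon transform (Natterer, 1986). This means no smoothing for $k=1$, half a derivative for $k=2$, and at least a full derivative for $k\ge3$. We use the following Gaussian form.

**Lemma 1 (Smoothing).** *Let $\Xi,\Xi'$ be jointly Gaussian $p\times k$ matrices, each standard, with the pairs $(\Xi_{ij},\Xi'_{ij})$ independent. Let $\psi$ take values in a Hilbert space, with $\|\psi\|_2^2:=\mathbb E\|\psi(g,\Xi g)\|^2<\infty$. Put $f(\Xi)=\mathbb E_g\psi(g,\Xi g)$. Let $q=2$ if $k=2$ and $q=1$ if $k\ge3$, and let $0<\eta\le1$.*

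*(a) If every pair has correlation $1-\eta^2$, then $\mathbb E\|f(\Xi)-f(\Xi')\|^2\le3\eta^{2/q}\|\psi\|_2^2$.*

*(b) Let $k\ge3$. If one pair has correlation $1-\eta^2$ and all other pairs are equal, then on average over the position of that pair, $\mathbb E\|f(\Xi)-f(\Xi')\|^2\le\frac{8\eta^2}{pk^2}\|\psi\|_2^2$.*

This suggests an induction. Write $A$ as a sum of independent Gaussian layers at scales $1,\eta,\eta^2,\dots$, and show that each round can see only one more layer.

**Reusing samples.** With reuse, the effect of one sample on the transcript depends on the noise of earlier rounds. That noise, together with the transcript, determines the exact sums, which can depend on every layer of $A$. So we cannot simply condition on it.

We condition on a blurred copy instead. Stack the features of sample $i$ over all rounds as $\Phi_i(x)=(\phi_{t,i}(x))_t$, and stack the noise as $Z=(Z_t)_t$. Fix $\rho\ge1$ and $\lambda\ge2\mu^2$. Let $W=Z+\sqrt\rho\,G$, where $G$ is an independent standard Gaussian vector. Define
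$$\ell_{i,w}(x)=\exp\Big(\langle w,\Phi_i(x)\rangle-\tfrac{1+\rho}2\|\Phi_i(x)\|^2\Big),\qquad\Psi_{i,w}(x)=\ell_{i,w}(x)\,\big(\lambda^{-j/2}\,\Phi_i(x)^{\otimes j}\big)_{j\ge0}.$$
The map $\Psi_{i,w}$ takes values in the Hilbert direct sum of the tensor powers.

**Lemma 2 (Reuse).** *Consider a $t$-round noisy-sum algorithm with any budget $\mu>0$.*

*(a) The random maps $\Psi_{1,W},\dots,\Psi_{n,W}$ can be generated from the same data by a noisy-sum algorithm with $t-1$ rounds and budget $\mu\sqrt{1+1/\rho}$.*

*(b) For two laws $P,P'$, let $V(w)=\frac1n\sum_i\|\mathbb E_P\Psi_{i,w}-\mathbb E_{P'}\Psi_{i,w}\|^2$. Then for every $\vartheta>0$, the transcripts $T_P,T_{P'}$ on i.i.d. data from these laws satisfy*
$$\mathrm{TV}(T_P,T_{P'})\le\Pr\nolimits_P\big[V(W)>\vartheta^2\big]+n\vartheta\,e^{6\lambda\rho}.$$

The probability of the bad event in (b) is not multiplied by $n$, as it would be in a direct hybrid argument over the samples. This is what gives the exact exponent in Theorem 3. The higher tensor powers in $\Psi$ serve this purpose by making $\log V$ Lipschitz.

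**Unlimited rounds.** Theorem 4 rests on a different principle: sums can reveal much about the dataset only by revealing much about its individual points.

**Theorem 5 (Meta Theorem).** *Let $X=(x_1,\dots,x_n)$ have any joint law. Let $T$ be the transcript of a noisy-sum algorithm with budget $\mu$ and any number of rounds. Then*
$$I(X;T)^2\le\frac{n\mu^2}2\sum_{i=1}^nI(x_i;T).\tag{1}$$
*If $X$ is exchangeable, then for every $1\le m\le n$,*
$$I(X;T)\le\frac{n^2\mu^2}m+\mathcal C_m,\qquad\mathcal C_m:=\mathrm{KL}\big(\mathrm{law}(x_1,\dots,x_m)\,\big\|\,\mathrm{law}(x_1)^{\otimes m}\big).\tag{2}$$

General zCDP algorithms satisfy $I(X;T)=O(n^2\mu^2)$ (Bun and Steinke, 2016). Inequality (2) gains a factor $m$ for sums whenever $m$ samples look nearly independent. For a random $k$-dimensional subspace, we can take $m=\lceil k/2\rceil$.

## 5 Related Work and Open Problems

**Related Work.** The rate $\zeta_{\rm ad}$ is not new. As noted above, it is due to Cai et al. (2024) and, with privacy on all inputs, to Düngler and Sanyal (2026). Singhal and Steinke (2021) and Tsfadia (2024) study general private algorithms for data near a subspace. The threshold $k\sqrt d$ for constant error appears for worst-case data in Dwork et al. (2014). These works do not bound the number of rounds from below.

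Asi et al. (2026) prove lower bounds for selection from Gaussian aggregates, by simulating the aggregates with a local protocol. Interaction in the local model is studied by Joseph et al. (2019) and Acharya et al. (2022), among others. Simchowitz et al. (2018) and Kacham and Woodruff (2023) prove lower bounds for finding a weak spike with adaptive *linear* queries. Our bounds concern refining a strong spike with arbitrary nonlinear features, and Theorem 2 shows that nonlinear features can beat the rate of the quadratic method.

Several ingredients are borrowed. Eliminating one round per scale is a standard strategy. The proof of Theorem 5 uses the incremental Gaussian channel of Guo et al. (2005). The algorithm for Theorem 2 is a kernel version of the Hough transform (Duda and Hart, 1972).

**Open Problems.** For $k\ge3$ and $r\ge2$, Theorems 1 and 3 differ by $(k\sqrt d)^{r-1}$, times a factor depending only on $r$. We expect the upper bound to be the correct one, but have not proved this. The algorithm for Theorem 2 takes exponential time and is analysed only at $\sigma=0$. Theorem 3 uses the randomness of the signal $Ug$, so it does not cover models with a deterministic low-rank part. It would also be interesting to extend it to secret subsampling.

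## 6 Conclusion

For algorithms built from Gaussian-noised sums, adaptive noise in rank $k\ge2$ requires a number of rounds that grows as the data approach a subspace. This remains true with arbitrary features and with sample reuse. For $k\ge3$, a simple preconditioning algorithm has the optimal exponent for every fixed number of rounds.

## References

- J. Acharya, C. Canonne, Z. Sun, H. Tyagi (2022). The role of interactivity in structured estimation. arXiv:2203.06870.
- H. Asi, V. Feldman, J. Nelson, H. L. Nguyen, K. Talwar, S. Zhou (2026). Complexity of differentially private selection via federated APIs. arXiv:2610.38789.
- S. Biswas, Y. Dong, G. Kamath, J. Ullman (2020). CoinPress: Practical private mean and covariance estimation. NeurIPS.
- S. Boucheron, G. Lugosi, P. Massart (2013). *Concentration Inequalities*. Oxford.
- M. Bun, T. Steinke (2016). Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC.
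- T. T. Cai, D. Xia, M. Zha (2024). Optimal differentially private PCA and estimation for spiked covariance matrices. arXiv:2401.03820.
- R. Duda, P. Hart (1972). Use of the Hough transformation to detect lines and curves in pictures. *Comm. ACM*.
- J. Düngler, A. Sanyal (2025). An iterative algorithm for differentially private $k$-PCA with adaptive noise. ar&#88;iv:2508.10879.
- J. Düngler, A. Sanyal (2026). Optimal rates for adaptive private $k$-PCA. arXiv:2611.12419.
- C. Dwork, K. Talwar, A. Thakurta, L. Zhang (2014). Analyze Gauss: Optimal bounds for privacy-preserving principal component analysis. STOC.
- V. Feldman, T. Zrnic (2021). Individual privacy accounting via a Rényi filter. NeurIPS.
- D. Guo, S. Shamai, S. Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*.
- M. Hardt, E. Price (2014). The noisy power method: A meta algorithm with applications. NeurIPS.
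- M. Joseph, J. Mao, S. Neel, A. Roth (2019). The role of interactivity in local differential privacy. arXiv:1904.03564.
- P. Kacham, D. Woodruff (2023). Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281.
- G. Kamath, J. Li, V. Singhal, J. Ullman (2019). Privately learning high-dimensional distributions. COLT.
- X. Liu, W. Kong, P. Jain, S. Oh (2022). DP-PCA: Statistically optimal and differentially private PCA. NeurIPS.
- F. Natterer (1986). *The Mathematics of Computerized Tomography*. Wiley.
- M. Simchowitz, A. El Alaoui, B. Recht (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC.
- V. Singhal, T. Steinke (2021). Privately learning subspaces. arXiv:2106.00001.
- S. Szarek (1982). Nets of Grassmann manifold and orthogonal group. *Proc. Research Workshop on Banach Space Theory*.
- E. Tsfadia (2024). On differentially private subspace estimation in a distribution-free setting. arXiv:2402.06465.
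- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge.

# Appendix

Appendix A lists standard facts and sets up the hard instances. Appendix B proves Theorems 5 and 4. Appendix C proves the main theorem, and Appendix D proves the upper bounds.

## A Preliminaries

We use the following facts (Boucheron et al., 2013; Vershynin, 2018; Szarek, 1982).

- **(F1)** If $u$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{t(u-\mathbb Eu)}\le e^{t^2L^2/2}$ for all real $t$.
- **(F2)** An $a\times b$ standard Gaussian matrix has norm at most $\sqrt a+\sqrt b+t$ with probability at least $1-e^{-t^2/2}$.
- **(F3)** Fix $c>0$. For $m\ge Ck$ i.i.d. $O(1)$-sub-Gaussian vectors in $\mathbb R^k$, the empirical second moment is within $c$ of its mean in operator norm, with probability $0.99$.
- **(F4)** If $u^\top Mv$ is $\tau$-sub-Gaussian for all unit $u,v\in\mathbb R^d$, then $\|M\|\le C\tau\sqrt d$ with probability $0.99$.
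- **(F5)** For $h\le1$, the $k$-dimensional subspaces of $\mathbb R^d$ have an $h$-net of size at most $(C/h)^{dk}$ in the metric $\sin$.
- **(F6)** (Fano) If an event has probability at least $\pi_1$ under the law of $(A,T)$, and at most $\pi_0$ under the product of its marginals, then $I(A;T)\ge\pi_1\log(1/\pi_0)-\log2$.

Recall that $p=d-k\ge d/2\ge k$, and set $s_0=1/(5\sqrt p)$.

**Lemma 3.** *Let $A$ have i.i.d. $\mathcal N(0,s^2)$ entries with $0<s\le s_0$, and draw the data from $P_A$. Suppose an algorithm has $\zeta\le\alpha$ with probability at least $0.9$ on all of $\mathcal P_\sigma$. Then its transcript determines a matrix $\hat A$ with $\|\hat A-A\|_F\le7\sqrt k\,\alpha$ with probability at least $0.88$. Moreover,*
$$\alpha\ge\frac{s\sqrt p}{30}\exp\Big(-\frac{2I(A;T)}{pk}\Big).$$

*Proof.* By (F2), $\|A\|\le1$ with probability at least $0.98$, and then $P_A\in\mathcal P_\sigma$. Let $S$ be the output and let $\Pi_A$ be the projector onto $\operatorname{span}U_A$. With probability at least $0.88$, both $\|A\|\le1$ and $\|(I-\Pi_S)\Pi_A\|_F\le\sqrt{3k}\,\alpha$ hold.

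Let $\hat A$ minimize $\|(I-\Pi_S)\Pi_B\|_F$ over $\|B\|\le1$. This quantity is a metric on $k$-dimensional subspaces, so on the event above, $\|(I-\Pi_{\hat A})\Pi_A\|_F\le2\sqrt{3k}\,\alpha$. We also have
$$A-\hat A=(-\hat A\;\;I)\,(I-\Pi_{\hat A})\Pi_A\,U_A,$$
and the outer factors have norm at most $\sqrt2$. This proves the first claim.

By the volume bound, $A$ lies in a fixed Frobenius ball of radius $R$ with probability at most $(\sqrt eR/(s\sqrt{pk}))^{pk}$. So (F6) gives
$$I(A;T)\ge0.88\,pk\log\frac{s\sqrt p}{12\alpha}-\log2,$$
which implies the second claim. ∎

## B Proof of the Meta Theorem and of Theorem 4

### B.1 Proof of Theorem 5

Let $F$ be a random vector whose centred version $F_0$ satisfies $\|F_0\|\le b\le1$. Let $Z$ be an independent standard Gaussian vector. Then
$$I(F;F+Z)=\tfrac12\mathbb E\|F_0\|^2-\mathrm{KL}(F_0+Z\,\|\,Z).$$
The last term is at most the $\chi^2$-divergence, which is $\mathbb Ee^{\langle F_0,F_0'\rangle}-1\le b^4$ for an independent copy $F_0'$. Hence
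$$\tfrac12\mathbb E\|F_0\|^2-b^4\le I(F;F+Z)\le\tfrac12\mathbb E\|F_0\|^2.\tag{3}$$

Split each round into $L$ steps, each using the features $\phi_{t,i}/\sqrt L$ and fresh standard noise. The sum of their outputs, divided by $\sqrt L$, reproduces the original output. The residuals are independent noise. So neither the budget nor any mutual information in (1) changes.

Fix a step, with history $H$, features $\phi_i$ and output $Y=F+Z$, where $F=\sum_i\phi_i(x_i)$. Put
$$F_0=F-\mathbb E[F\mid H],\qquad h_i=\mathbb E[F_0\mid H,x_i].$$
Apply (3) conditionally, with $b=2n\mu/\sqrt L$ and $L$ large. It gives $I(X;Y\mid H)\le\frac12\mathbb E\|F_0\|^2$. It also gives
$$I(x_i;Y\mid H)=I(X;Y\mid H)-I(X;Y\mid H,x_i)\ge\tfrac12\mathbb E\|F_0\|^2-b^4-\tfrac12\mathbb E\|F_0-h_i\|^2=\tfrac12\mathbb E\|h_i\|^2-b^4.$$
Because $F$ is a sum,
$$\mathbb E\|F_0\|^2=\sum_i\mathbb E\langle F_0,\phi_i(x_i)\rangle=\sum_i\mathbb E\langle h_i,\phi_i(x_i)\rangle.$$

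Sum over all $rL$ steps. The chain rule, Cauchy–Schwarz and the budget constraint yield
$$2I(X;T)\le\Big(2\sum_iI(x_i;T)+2nrLb^4\Big)^{1/2}(n\mu^2)^{1/2}.$$
Letting $L\to\infty$ proves (1).

Now let $X$ be exchangeable, and let $J$ be a set of $m$ indices. Expanding the divergence of the law of $(x_J,T)$ from the product of its $m+1$ marginals in two ways gives
$$\sum_{i\in J}I(x_i;T)\le I(x_J;T)+\mathcal C_m.$$
Average over $J$ and substitute in (1). Write $I=I(X;T)$, which is finite, and $B=n^2\mu^2/(2m)$. We get $I^2\le B(I+\mathcal C_m)$. Therefore $I\le B+\sqrt{B\mathcal C_m}\le2B+\mathcal C_m$. ∎

### B.2 Proof of Theorem 4

We use Lemma 3 together with $I(A;T)\le I(X;T)$.

**The floor.** Take $s=s_0$ and $m=\lceil k/2\rceil$. Adding independent noise to the samples cannot increase $\mathcal C_m$, so it suffices to bound $\mathcal C_m$ at $\sigma=0$.

Let $\Gamma$ be the Gram matrix of $g_1,\dots,g_m$. Given these vectors, the $p$ rows of $(Ag_1,\dots,Ag_m)$ are independent with law $\mathcal N(0,s^2\Gamma)$. Under the product of the marginals, $\Gamma$ is replaced by its diagonal. By Gram–Schmidt,
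$$\mathcal C_m=\frac p2\,\mathbb E\log\frac{\prod_i\|g_i\|^2}{\det\Gamma}=\frac p2\sum_{j=0}^{m-1}\big(\mathbb E\log\chi_k^2-\mathbb E\log\chi^2_{k-j}\big).$$
By concavity, $0\ge\mathbb E\log(\chi_l^2/l)\ge\mathbb E\log\chi_1^2>-1.28$ for every $l$. Since $k-j>k/2$, each term of the sum is at most $2$. So $\mathcal C_m\le pk$.

By (2), $I(A;T)\le2n^2\mu^2/k+pk$. Lemma 3 now gives $\alpha\ge c\exp(-8n^2\mu^2/(dk^2))$.

**The adaptive rate.** Suppose $\sigma>0$. Take $m=\min\{n,\lceil n^2\mu^2/(pk)\rceil\}$ and $s^2=\sigma^2/m$. Assumption A gives $k\le m\le2n^2\mu^2/(pk)$ and $s\le s_0$. We have
$$I(A;x_1)\le I(A;x_1\mid g_1)\le\frac{\mathbb E\|Ag_1\|^2}{2\sigma^2}=\frac{pk}{2m}.$$
By convexity of the divergence, $\mathcal C_m\le mI(A;x_1)\le pk/2$.

If $m<n$, then (2) gives $I(A;T)\le\frac32pk$. If $m=n$, then $I(A;T)\le nI(A;x_1)\le pk/2$. In both cases, Lemma 3 gives $\alpha\ge c\sigma\sqrt{p/m}\ge c\,\zeta_{\rm ad}$. ∎

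## C Proof of the Main Theorem

### C.1 Proof of Lemma 1

Write $\hat g=g/\|g\|$. For fixed $g$, the vector $\psi(g,\Xi g)$ is a function of the standard Gaussian vector $\Xi\hat g$. Let $\psi_{g,j}$ be its Hermite component of degree $j$. The degree-$j$ component of $f$ is then $f_j(\Xi)=\mathbb E_g\psi_{g,j}(\Xi\hat g)$.

Let $g'$ be an independent copy of $g$, and put $\tau=\langle\hat g,\hat g'\rangle$ and $m_j=\mathbb E|\tau|^j$. The vectors $\Xi\hat g$ and $\Xi\hat g'$ have correlation $\tau$, and $\tau$ is independent of each of $g,g'$ separately. Hence
$$\|f_j\|_2^2=\mathbb E_{g,g'}\,\tau^j\langle\psi_{g,j},\psi_{g',j}\rangle_{L^2}\le m_j\,\mathbb E_g\|\psi_{g,j}\|_2^2.$$
For $j=1$ we can replace $m_1$ by $1/k$. Indeed, write $\psi_{g,1}(y)=L_gy$. The coordinates of $\sqrt k\,\hat g$ are orthonormal, so Bessel's inequality gives
$$\|f_1\|_2^2=\sum_{l=1}^k\|\mathbb E_g\,\hat g_lL_g\|_F^2\le\tfrac1k\mathbb E_g\|L_g\|_F^2.$$

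Let $k\ge3$. The recursion $m_{j+2}=m_j\frac{j+1}{j+k}$ gives $(j+3)m_{j+2}\le(j+1)m_j$. Also $m_3\le m_2=1/k$. So $(j+1)m_j\le4/k$ for all $j\ge2$, and
$$\sum_jj\|f_j\|_2^2\le\frac4k\|\psi\|_2^2.\tag{4}$$

In (a), the left-hand side equals
$$2\sum_j\big(1-(1-\eta^2)^j\big)\|f_j\|_2^2\le2\sum_j\min\{1,j\eta^2\}\,\|f_j\|_2^2.$$
For $k\ge3$, apply (4). For $k=2$, use $\min\{1,j\eta^2\}\le\eta\sqrt j$ and
$$m_j=\frac2\pi\int_0^{\pi/2}\cos^ju\,du\le\frac2\pi\int_0^\infty e^{-ju^2/2}\,du\le j^{-1/2}.$$

In (b), expand $f$ in orthonormal Hermite products, with coefficients $\hat f_\omega$ indexed by multi-indices $\omega$. If the perturbed position is $e$, the left-hand side is at most $2\eta^2\sum_\omega\omega_e\|\hat f_\omega\|^2$. Average over the $pk$ positions and apply (4). ∎

### C.2 Proof of Lemma 2

Put $\beta=\rho/(1+\rho)\ge\frac12$ and
$$Z'=Z-\frac W{1+\rho}=\beta\Big(Z-\frac G{\sqrt\rho}\Big).$$
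Then $W\sim\mathcal N(0,(1+\rho)I)$ and $Z'\sim\mathcal N(0,\beta I)$ are independent, and
$$Y_s=\frac{W_s}{1+\rho}+\sum_i\phi_{s,i}(x_i)+Z_s'.\tag{5}$$

**(a)** Include $W$ in the public seed. By (5), $Y_s$ can be computed from a noisy sum with features $\phi_{s,i}/\sqrt\beta$. The maps $\Phi_i$ depend only on $Y_0,\dots,Y_{t-1}$, so the last round need not be run.

**(b)** *Step 1: interpolation.* Let $\nu=P-P'$, and let $\mathbb E_\theta$ refer to i.i.d. data from $(1-\theta)P+\theta P'$. Put $\chi=\mathbf 1\{V(W)\le\vartheta^2\}$, which is a function of $(T,W)$. For any set $\mathcal E$ of transcripts,
$$\Pr[T_P\in\mathcal E]-\Pr[T_{P'}\in\mathcal E]\le\mathbb E_0[1-\chi]+\mathbb E_0[\mathbf 1_{\mathcal E}\chi]-\mathbb E_1[\mathbf 1_{\mathcal E}\chi].$$
It therefore suffices to show that $\big|\frac d{d\theta}\mathbb E_\theta[\mathbf 1_{\mathcal E}\chi]\big|\le n\vartheta e^{6\lambda\rho}$.

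By (5), replacing $x_i$ by $x$ multiplies the density of $(T,W)$, at the observed point, by
$$L_i\exp\Big(\Big\langle\frac{Z'}\beta+u_i,\Phi_i(x)\Big\rangle-\frac{\|\Phi_i(x)\|^2}{2\beta}\Big),$$
where
$$u_i=\frac{\Phi_i(x_i)}\beta,\qquad L_i=\exp\Big(-\frac{\langle Z',\Phi_i(x_i)\rangle}\beta-\frac{\|\Phi_i(x_i)\|^2}{2\beta}\Big).$$
Let $H_i$ be the integral against $\nu(dx)$ of the exponential that multiplies $L_i$. Differentiating the product measure gives
$$\Big|\frac d{d\theta}\mathbb E_\theta[\mathbf 1_{\mathcal E}\chi]\Big|\le\mathbb E_\theta\sum_i\chi L_i|H_i|.\tag{6}$$

We have $\|u_i\|\le2\mu$. Each $Z_s'$ is independent of the data, of $W$ and of all earlier rounds. So $L_i^4\exp(-6\|\Phi_i(x_i)\|^2/\beta)$ is the final value of a martingale with mean one, and
$$\mathbb E_\theta L_i^4\le e^{12\mu^2}.\tag{7}$$

For the remaining steps, condition on the data, the seed and $Z$. This fixes $T$, $\Phi_i$ and $u_i$, and leaves $G$ standard Gaussian.

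*Step 2: $\log V$ is Lipschitz.* Write $V=\frac1n\sum_iV_i$, where
$$V_i(w)=\sum_{j\ge0}\lambda^{-j}\|M_{i,j}(w)\|^2,\qquad M_{i,j}(w)=\int\ell_{i,w}\,\Phi_i^{\otimes j}\,d\nu.$$
Since $\|\Phi_i\|^2\le\lambda/2$, the series and its derivative converge locally uniformly. Moreover $\nabla_wM_{i,j}=M_{i,j+1}$, so
$$\|\nabla V_i\|\le2\sum_j\lambda^{-j}\|M_{i,j}\|\,\|M_{i,j+1}\|\le2\sqrt\lambda\,V_i.\tag{8}$$
Thus either $V\equiv0$, or $G\mapsto\log V(Z+\sqrt\rho\,G)$ is $2\sqrt{\lambda\rho}$-Lipschitz. In the second case, use $\chi\le\vartheta^4V(W)^{-2}$ and (F1) to obtain
$$(\mathbb E_G\chi)^{1/4}\big(\mathbb E_GV(W)\big)^{1/2}\le\vartheta\big(\mathbb E_GV(W)^{-2}\big)^{1/4}\big(\mathbb E_GV(W)\big)^{1/2}\le\vartheta e^{3\lambda\rho}.\tag{9}$$
In the first case, the left-hand side of (9) is zero.

*Step 3: $V$ controls the $H_i$.* Let $d\tilde\nu=\exp(\langle Z+u_i,\Phi_i\rangle-\frac12\|\Phi_i\|^2)\,d\nu$. For real $b$,
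$$\mathbb E_G\Big(\int e^{b\langle G,\Phi_i\rangle-b^2\|\Phi_i\|^2/2}\,d\tilde\nu\Big)^2=\sum_{j\ge0}\frac{b^{2j}}{j!}\Big\|\int\Phi_i^{\otimes j}\,d\tilde\nu\Big\|^2,$$
which is nondecreasing in $|b|$. At $b=-1/\sqrt\rho$, the integral on the left is $H_i$. At $b=\sqrt\rho$, it is $M_{i,0}(W+u_i)$. Since $\rho\ge1$, (8) gives
$$\mathbb E_GH_i^2\le\mathbb E_GV_i(W+u_i)\le e^{4\mu\sqrt\lambda}\,\mathbb E_GV_i(W).\tag{10}$$

*Step 4: conclusion.* Apply Hölder's inequality in $G$, then Cauchy–Schwarz in $i$, then (10) and (9):
$$\begin{aligned}\mathbb E_G\sum_i\chi L_i|H_i|&\le(\mathbb E_G\chi)^{1/4}\Big(\sum_i\mathbb E_GH_i^2\Big)^{1/2}\Big(\sum_i(\mathbb E_GL_i^4)^{1/2}\Big)^{1/2}\\&\le\sqrt n\,\vartheta\,e^{3\lambda\rho+2\mu\sqrt\lambda}\Big(\sum_i(\mathbb E_GL_i^4)^{1/2}\Big)^{1/2}.\end{aligned}$$
By (7) and Jensen's inequality, the last factor has expectation at most $\sqrt n\,e^{3\mu^2}$. Finally, $2\mu\sqrt\lambda+3\mu^2\le3\lambda\le3\lambda\rho$. So the right-hand side of (6) is at most $n\vartheta e^{6\lambda\rho}$. ∎

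### C.3 Proof of Theorem 3

**The prior.** Let $q$ be as in Lemma 1, and set $\eta=\Lambda^{-q}$. Put $\eta'=\eta$ if $k=2$ and $\eta'=\eta k\sqrt p/2$ if $k\ge3$. By A.3, $\eta,\eta'<1$. Define
$$s_t=s_0\eta^t\quad(0\le t<r),\qquad s_r=s_{r-1}\eta'.$$
Let $A=B_0+\dots+B_r$, where the $B_t$ are independent matrices with i.i.d. centred Gaussian entries. Choose their variances so that the entries of $B_t+\dots+B_r$ have variance $s_t^2$.

Let $\iota$ be a uniformly random position in a $p\times k$ matrix. For $0\le t\le r$, obtain $A^{(t)}$ from $A$ by resampling $B_t,\dots,B_r$. There is one exception: if $k\ge3$, then $A^{(r)}$ resamples only entry $\iota$ of $B_r$.

Put $\bar\mu_t^2=(1+1/r)^{r-t}\mu^2\le e\mu^2$. Define
$$\delta_t=\sup\ \mathbb E\ \mathrm{TV}\big(T_{P_A},T_{P_{A^{(t)}}}\big),$$
where the supremum is over all $t$-round algorithms with budget $\bar\mu_t$. Clearly $\delta_0=0$. We claim that
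$$\delta_t\le\delta_{t-1}+\frac1{10r}\qquad(1\le t\le r).\tag{11}$$

**Proof of (11).** Fix a $t$-round algorithm with budget $\bar\mu_t$. Apply Lemma 2 with $P=P_A$, $P'=P_{A^{(t)}}$, $\rho=r$ and $\lambda=6\mu^2+1/r\ge2\bar\mu_t^2$. Averaging over $(A,A^{(t)})$ gives
$$\mathbb E\,\mathrm{TV}\le\Pr[V(W)>\vartheta^2]+n\vartheta\,e^{6+36r\mu^2}.\tag{12}$$

By Lemma 2(a), the maps $\Psi_i=\Psi_{i,W}$ are produced by a $(t-1)$-round algorithm with budget $\bar\mu_{t-1}$, run on data from $P_A$. Run that algorithm on data from $P_{A''}$ instead, where $A''$ is obtained from $A$ by an independent resampling of $B_{t-1},\dots,B_r$. The probability in (12) changes by at most $\delta_{t-1}$.

In the modified experiment, condition on $\bar A=B_0+\dots+B_{t-2}$, on $A''$ and on the maps $\Psi_i$. (For $t=1$, take $\bar A=0$.) The matrices
$$\Xi=\frac{A-\bar A}{s_{t-1}},\qquad\Xi'=\frac{A^{(t)}-\bar A}{s_{t-1}}$$
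then form a pair as in Lemma 1(a). In the exceptional case $t=r$, $k\ge3$, they form a pair as in Lemma 1(b), with parameter $\eta'$.

Let $\mathbf e=(1,0,0,\dots)$, and apply Lemma 1 to
$$\psi_i(g,y)=\mathbb E_z\Psi_i\big((g,\bar Ag+s_{t-1}y)+\sigma z\big)-\mathbf e.$$
Since $8\eta'^2/(pk^2)=2\eta^2$ when $k\ge3$, in both cases we get
$$\mathbb E\,V(W)\le3\eta^{2/q}\sup_{i,x}\mathbb E\|\Psi_i(x)-\mathbf e\|^2.$$

Each $W_s$ has law $\mathcal N(0,(1+r)I)$ and is independent of the earlier rounds, which determine $\phi_{s,i}$. So for fixed $x$, we have $\mathbb E\ell_{i,W}(x)=1$ and $\mathbb E\ell_{i,W}(x)^2\le e^{(1+r)\bar\mu_t^2}$. Using $1/\lambda\le r$,
$$\mathbb E\|\Psi_i(x)-\mathbf e\|^2\le\big(e^{2r\bar\mu_t^2}-1\big)+e^{2r\bar\mu_t^2}\cdot\frac{2\bar\mu_t^2}\lambda\le11r\mu^2e^{6r\mu^2}.$$
Markov's inequality and (12) now give
$$\delta_t\le\delta_{t-1}+\frac{33r\mu^2e^{6r\mu^2}}{\Lambda^2\vartheta^2}+n\vartheta\,e^{6+36r\mu^2}.$$
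Choose $\vartheta=e^{-6-36r\mu^2}/(20rn)$. The last term equals $1/(20r)$. The middle term is at most $1/(20r)$ when the constant in $\Lambda=Cr^2e^{39r\mu^2}n\mu$ is large enough. This proves (11), and so $\delta_r\le0.1$.

**From indistinguishability to error.** Suppose an $r$-round algorithm with budget $\mu$ has $\zeta\le\alpha$ with probability at least $0.9$ on $\mathcal P_\sigma$. By Lemma 3, and Markov's inequality over the position $\iota$,
$$\Pr\big[|\hat A_\iota-A_\iota|\le28\alpha/\sqrt p\big]\ge0.88-\tfrac1{16}>0.8.$$
If the algorithm is run on data from $P_{A^{(r)}}$ instead, this probability is still at least $0.7$. In that experiment, $(B_r)_\iota\sim\mathcal N(0,s_r^2)$ is independent of $\hat A_\iota-(A-B_r)_\iota$. So the probability is also at most $56\alpha/(s_r\sqrt{2\pi p})$. Therefore
$$\alpha\ge c\,s_r\sqrt p\ge c\,\eta^{r-1}\eta',$$
which is the stated bound in both cases. ∎

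## D Proof of the Upper Bounds

**Lemma 4 (Zooming).** *Let $\sin(S,\operatorname{span}U)\le a$, where $0<a\le\frac12$ or $a=1$. Put $D=\Pi_S+a^{-1}(I-\Pi_S)$ and $\tilde U=DU$. Then the singular values of $\tilde U$ lie in $[1,2]$. If $\sin(S',\operatorname{span}\tilde U)=b\le c$, then $\sin(D^{-1}S',\operatorname{span}U)\le Cab$.*

*Proof.* The first claim follows from $\|Uv\|^2\le\|DUv\|^2\le2\|Uv\|^2$. The second is trivial for $a=1$.

For $a\le\frac12$, the space $\operatorname{span}\tilde U$ is the graph of a map $B:S\to S^\perp$ with $\|B\|\le2$. For small $b$, the space $S'$ is then the graph of some $B'$ with $\|B'\|\le3$. The identity in the proof of Lemma 3 gives $\|B-B'\|\le\sqrt{50}\,b$. Applying $D^{-1}$ produces the graphs of $aB$ and $aB'$, which are at distance at most $a\|B-B'\|$. ∎

### D.1 Proof of Theorem 1

We may assume $\kappa\le\frac12$, since otherwise the bound exceeds one. Take $c_0\le1/(2K)$. Then $a_0=1$ and $a_t\le\frac12$ for $t\ge1$. Until the last display of this proof, constants do not depend on $K$.

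Consider round $t$. Write $a=a_{t-1}$ and assume $\sin(S_{t-1},\operatorname{span}U)\le a$. Put $\tau=\sigma/a\le K^{-1}\sqrt{k/d}$. Then
$$y_i=\tilde Ug_i+Ez_i,\qquad\|E\|\le\tau.$$
In round $r$, step 2 makes the noise isotropic. There we can take $E=\tau I$, with standard Gaussian $z_i$ independent of the past.

**An event that does not depend on $D$.** Let $b_i$ indicate that $\|g_i\|^2\le4k$ and $\|z_i\|^2\le4d$. By symmetry and moment bounds, $\mathbb E\,b_ig_ig_i^\top\succeq\frac3{16}I$. By (F2) and (F3), each batch satisfies, with probability at least $0.98$,
$$\frac1m\sum_ib_ig_ig_i^\top\succeq\frac I8,\qquad\|(g_i)_i\|\le C\sqrt m,\qquad\|(z_i)_i\|\le C\sqrt{md/k}.$$
With probability at least $0.98$, the privacy noise in $M$ has norm at most $C\kappa/K$ in all rounds, and at most $Ck\sqrt d/(n\mu)$ in round $r$. Assume all these events.

**One round.** If $b_i=1$, then $\|y_i\|\le6\sqrt k$, so $w_i\ge1/36$. Also $w_i\le1$ for all $i$. Consider the matrix with columns $\sqrt{w_i/m}\,y_i$. It is the sum of two matrices:

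- one with range $\operatorname{span}\tilde U$, whose $k$ nonzero singular values lie in $[c,C]$;
- one of norm at most $C\tau\sqrt{d/k}\le C/K$.

Let $Q$ be the projector onto $\operatorname{span}\tilde U$, and put $Q^\perp=I-Q$. For $K$ large and some constant $c_1>0$, it follows that
$$QMQ\succeq c_1Q,\qquad\|Q^\perp MQ^\perp\|\le\frac{c_1}2,\qquad\|Q^\perp MQ\|\le C\Big(\tau\sqrt{d/k}+\frac\kappa K\Big).$$
The top $k$ eigenvalues of $M$ are therefore at least $c_1$. Let $\hat U$ hold the corresponding orthonormal eigenvectors. Applying $Q^\perp$ to the eigenvalue equation gives
$$\|Q^\perp\hat U\|\le\frac2{c_1}\|Q^\perp MQ\|\le\frac CK.$$
By Lemma 4,
$$\sin(S_t,\operatorname{span}U)\le Ca\|Q^\perp MQ\|\le C\Big(\sigma\sqrt{d/k}+\frac{\kappa a}K\Big)\le a_t\tag{13}$$
for $K$ large. This closes the induction over $t$.

**The last round.** Condition on the past and on the vectors $Qy_i$. The vectors $Q^\perp y_i=\tau Q^\perp z_i$ remain independent Gaussians, and $w_i\le1$ is an even function of $Q^\perp y_i$. So the vectors $w_iQ^\perp y_i$ are independent, symmetric and $C\tau$-sub-Gaussian. By (F4), with probability $0.99$,
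$$\Big\|\frac1m\sum_iw_iQ^\perp y_i(Qy_i)^\top\Big\|\le\frac{C\tau\sqrt d}m\,\|(Qy_i)_i\|.$$
On our events, the right-hand side is at most $C\tau\sqrt{d/m}$. The first inequality in (13) now gives
$$\sin(S_r,\operatorname{span}U)\le C\sigma\sqrt{\frac dn}+Ca_{r-1}\frac{k\sqrt d}{n\mu}\le C\zeta_{\rm ad}+\kappa^r.$$
The total failure probability is below $0.1$. ∎

### D.2 Proof of Theorem 2

**The feature.** Fix $0<h\le\frac12$. Let $\varphi$ map the unit sphere of $\mathbb R^d$ into a Hilbert space so that $\langle\varphi(u),\varphi(v)\rangle=\exp((\langle u,v\rangle-1)/h^2)$. For a $k$-dimensional subspace $S$, let $\bar\varphi_S$ be the mean of $\varphi$ over the unit sphere of $S$.

Let $J(t)=\mathbb Ee^{t\hat g_1}$, where $\hat g_1$ is the first coordinate of a uniform unit vector in $\mathbb R^k$. For $k\le2$,
$$\|\bar\varphi_S\|^2=e^{-1/h^2}J(1/h^2)\ge ch^{k-1},\qquad\mathrm{score}_S(u):=\frac{\langle\varphi(u),\bar\varphi_S\rangle}{\|\bar\varphi_S\|^2}=\frac{J(\|\Pi_Su\|/h^2)}{J(1/h^2)}.$$
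The function $(\log J)'$ is increasing and takes values in $[0,1]$ on $[0,\infty)$. At $t=2$ it exceeds $\frac12$: it is about $0.96$ for $k=1$ and $0.70$ for $k=2$.

If $u$ is at distance $\Delta$ from $S$, then $\Delta^2/2\le1-\|\Pi_Su\|\le\Delta^2$. Integrating $(\log J)'$, and using $1/(2h^2)\ge2$, gives
$$e^{-\Delta^2/h^2}\le\mathrm{score}_S(u)\le e^{-\Delta^2/(4h^2)}.\tag{14}$$

**One round.** Let $y_i=\tilde Ug_i$ with $\tilde U$ as in Lemma 4, and put $u_i=y_i/\|y_i\|$. Fix an $(h/4)$-net of subspaces by (F5). Release the noisy sum of the features $\mu\varphi(u_i)/\sqrt r$, projected onto the finite-dimensional span of the $\bar\varphi_S$ with $S$ in the net.

This gives the average score of every net point, with Gaussian error of standard deviation $\sqrt r/(n\mu\|\bar\varphi_S\|)$. Select the net point with the largest noisy score. With probability at least $0.95$, all errors in all $r$ rounds are below $0.1$, provided that
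$$n^2\mu^2h^{k-1}\ge Crd\log(r/h).\tag{15}$$

With probability at least $0.95$, the following holds for every unit $v\in\mathbb R^k$: at least half of the indices $i$ satisfy $|\langle g_i,v\rangle|\ge\frac12\|g_i\|$. For $k=1$ this is trivial. For $k=2$, each index satisfies it with probability $\frac23$, and the claim follows from uniform convergence over arcs, since $n\ge C_0$.

By (14), the net point nearest to $\operatorname{span}\tilde U$ has average score at least $e^{-1/16}>0.9$.

Now let $\sin(S,\operatorname{span}\tilde U)\ge16h$, and let $v'\in\operatorname{span}\tilde U$ be a unit vector farthest from $S$. Every unit $u\in\operatorname{span}\tilde U$ is at distance at least $16h|\langle u,v'\rangle|$ from $S$. The singular values of $\tilde U$ lie in $[1,2]$, so at least half of the $u_i$ satisfy $|\langle u_i,v'\rangle|\ge\frac14$. By (14), the average score of $S$ is at most $\frac12+e^{-4}<0.6$.

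The selected net point is therefore within $16h$ of $\operatorname{span}\tilde U$.

**Parameters.** For $k=1$, take $r=1$ and $h=\exp(-cn^2\mu^2/d)$. This satisfies (15), and A.3 absorbs the factor $16$.

For $k=2$, take $h=Cdr\log(n\mu)/(n\mu)^2$. We may assume $h\le c$, since otherwise the bound is trivial. Then $r\le(n\mu)^2$ and (15) holds. Stretch the data between rounds as in Algorithm 1, with $a_t=(Ch)^t$. By Lemma 4, the error after round $t$ is at most $a_t$. ∎

### D.3 General private algorithms at $\sigma=0$

We justify the remark after Corollary 3 with a standard distance-to-instability construction.

Let $\mathcal G_S$ be the set of datasets contained in $S$ in which every $k$ points span $S$. For $S\ne S'$, the sets $\mathcal G_S$ and $\mathcal G_{S'}$ are at Hamming distance at least $n-k+1$. Fix an $\alpha$-net of subspaces, and let $e_{[S]}$ be the standard basis vector indexed by the net point nearest to $S$. Define
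$$H(X)=\sum_S\Big(\frac{n-k}2-\operatorname{dist}(X,\mathcal G_S)\Big)_+e_{[S]}.$$
On two neighbouring datasets, at most one subspace $S$ contributes to this sum. So $H$ has sensitivity at most one, and releasing $\mu H(X)+Z$ satisfies $(\mu^2/2)$-zCDP.

Gaussian data lie in $\mathcal G_{\operatorname{span}U}$ almost surely. By (F5), the largest coordinate of the output identifies the nearest net point with probability at least $0.9$ once $n\mu\ge C\sqrt{dk\log(C/\alpha)}$. Under A.3, this gives error $\exp(-cn^2\mu^2/(dk))$. ∎
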